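# A threshold inside the hard phase of matrix compressed sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the estimation of an $M\times M$ matrix of rank $R$, whose factors have i.i.d. centered sub-Gaussian entries, from $L\simeq 2\alpha RM$ Gaussian measurements with Gaussian noise of relative variance $\Delta$. Schülke, Schniter and Zdeborová predicted that message passing learns nothing below $\alpha=1/2$, however sparse the factors are. We identify another threshold, $\alpha_\star=(1+\Delta)\lambda_\star/2$, where $\lambda_\star\le1$ is the information-theoretic threshold of rank-one matrix factorization. Above $\alpha_\star$, for every $R\le M$, an algorithm with running time $e^{O(M)}$ has smaller error than the zero estimator. Below $\alpha_\star$, if $\Delta>0$ and $R\le M/\log^4M$, no polynomial of degree $L/\log^6L$ in the measurement matrices achieves this. The coefficients may be arbitrary functions of the measurements and their back-projection, so the class contains our algorithm. For Gauss-Bernoulli factors of small density and at small noise, $\alpha_\star$ lies strictly inside the hard phase.

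## I. Introduction

Many inference problems have a hard phase, in which the data determine the signal but known efficient algorithms do not find it. Schülke, Schniter and Zdeborová [1] located this phase for matrix compressed sensing, using the replica method and the state evolution of the P-BiG-AMP algorithm [2]. For Gauss-Bernoulli factors of density $\rho$ and vanishing noise, they found that recovery is possible at measurement rates $\alpha>\rho$. The uninformative fixed point nevertheless remains stable up to $\alpha=1/2$. Their equations do not depend on the rank, and coincide with equations derived for matrix factorization. Related links with matrix denoising appear in [3, 4].

We ask how far the barrier at $1/2$ can be lowered without a search over all $2RM$ unknowns. For the lower bound we measure complexity by polynomial degree, following Schramm and Wein [5]. Sharp results of this kind are known for the rank-one spiked Wigner model [6, 7]. There, Fu, Jones, Sohn and Wein [7] show, under a stability condition, that degree $o(n)$ does not beat message passing in dimension $n$. For bounded priors and non-exceptional signal strengths, degree $O(n)$ reaches the Bayes error. Bounds for other additive Gaussian models are given in [8], and subexponential algorithms for sparse PCA in [9].

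In matrix compressed sensing with growing rank, two scales appear. Part of the hard phase can be entered at a cost exponential in $M$, the size of one column. The remaining part resists degree $RM$, up to logarithms. The boundary gives an exact meaning to the analogy observed in [1]: the *statistical* threshold of rank-one factorization is a *computational* threshold of sensing.

Our algorithm combines back-projection [10] with an idea from the decimation scheme of Camilli and Mézard [11], which subtracts one rank-one estimate at a time and was analyzed by the replica method. Reductions from growing rank to rank one for the mutual information of denoising are studied in [12, 13]. Our main technical contribution is the lower bound. It needs no independence between the coordinates of the signal, and can therefore be applied to a posterior distribution.

### A. Definition of the problem

#### 1. The probabilistic model

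Fix a centered sub-Gaussian law $p$ of variance one. The factors $U,V\in\mathbb R^{M\times R}$ have independent entries of law $p$, and columns $u_s,v_s$. The signal is

$$X=\frac1{\sqrt R}\sum_{s=1}^R x_s,\qquad x_s=\frac{u_sv_s^\top}{M}.\tag{1}$$

We observe independent standard Gaussian matrices $A_1,\dots,A_L$ and

$$y_l=\langle A_l,X\rangle+\sqrt\Delta\,\xi_l,\tag{2}$$

where the $\xi_l$ are independent standard Gaussians. We let $M\to\infty$ with $1\le R\le M$, fixed $\Delta$, and $L/(2RM)\to\alpha>0$. Up to normalization, this is the setting of the case study in [1], with a general prior. We put

$$\lambda=\frac{2\alpha}{1+\Delta}.$$

The barrier of [1] is at $\lambda=1$.

#### 2. Measures of recovery and of complexity

The error of an estimator $f$ is ${\rm MSE}(f)=\mathbb E|f-X|^2$, where $|\cdot|$ is the Euclidean (Frobenius) norm. The zero estimator has error one. The *back-projection* of the measurements is

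$$B=\frac1{|y|}\sum_l y_lA_l,$$

with $B=0$ if $y=0$.

An estimator has *degree at most $D$* if its entries are polynomials of degree at most $D$ in the entries of $A_1,\dots,A_L$, with coefficients that are arbitrary measurable functions of $(y,B)$. This class contains all ordinary degree-$D$ polynomials in the data. We denote the infimum of the error over it by ${\rm MMSE}_{\le D}$.

### B. Notations

Constants $c,C>0$ may depend on the fixed parameters, and "w.h.p." means with probability tending to one. For a random tensor, $\|T\|^2=\mathbb E|T|^2$.

For any random vector $X$ with $\mathbb E|X|^2=1$, the *denoising problem* is to estimate $X$ from $Y_\gamma=\sqrt\gamma X+W$, where $W$ is standard Gaussian. Its partition function and overlap are

$$\mathcal Z_\gamma(Y)=\mathbb E_{X'}\,e^{\sqrt\gamma\langle Y,X'\rangle-\gamma|X'|^2/2},\qquad Q(\gamma)=\big\|\mathbb E[X\mid Y_\gamma]\big\|^2,$$

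where $X'$ has the law of $X$. Thus $\mathcal Z_\gamma$ is the density of $Y_\gamma$ with respect to the standard Gaussian law $\mathbb P_0$. We write $\mathcal Z_\gamma^{\mathcal S}$ when the integrand is multiplied by the indicator of a set $\mathcal S$. The function $Q$ is nondecreasing, and the I-MMSE relation [14] reads

$$\mathbb E\log\mathcal Z_\gamma(Y_\gamma)=\frac\gamma2-I(X;Y_\gamma)=\frac12\int_0^\gamma Q.\tag{3}$$

Let $\psi(\gamma)$ be the quantity (3) for a scalar of law $p$. For rank one, Miolane [15, Theorem 1] proved that

$$\frac1M\,\mathbb E\log\mathcal Z_{\lambda M}(Y_{\lambda M})\longrightarrow F(\lambda)=\sup_{\gamma\ge0}\Big\{2\psi(\gamma)-\frac{\gamma^2}{2\lambda}\Big\}.\tag{4}$$

His supremum runs over the solutions of $q_u=2\psi'(\lambda q_v)$, $q_v=2\psi'(\lambda q_u)$. Since $\psi'$ is nondecreasing, these satisfy $q_u=q_v$, which gives the form (4). Define

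$$\lambda_\star=\inf_{\gamma>0}\frac{\gamma^2}{4\psi(\gamma)},\qquad \alpha_\star=\frac{(1+\Delta)\lambda_\star}{2}.\tag{5}$$

Then $F(\lambda)>0$ exactly when $\lambda>\lambda_\star$. The Gaussian maximizes entropy at given variance, so $2\psi(\gamma)\ge\gamma-\log(1+\gamma)$, and hence $\lambda_\star\le1$.

We use standard facts on Hermite expansions, Gaussian hypercontractivity and concentration [16, 17].

### C. Main results

**Theorem 1.** *Consider the model (1)–(2).*

*(a) Let $\Delta\ge0$, $1\le R\le M$ and $\alpha>\alpha_\star$. There is an estimator $\hat X$ of degree zero, computed in $e^{O(M)}$ arithmetic operations, with $\limsup{\rm MSE}(\hat X)<1$.*

*(b) Let $\Delta>0$, $1\le R\le M/\log^4M$ and $\alpha<\alpha_\star$. Then ${\rm MMSE}_{\le D}\to1$ for $D\le L/\log^6L$.*

The running time in (a) is $e^{O(L/R)}$, which is subexponential in $L$ whenever $R\to\infty$. The degree in (b) exceeds any multiple of $M$ when $R\gg\log^6M$. Part (b) follows from a statement about arbitrary signals.

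**Theorem 2.** *Let $X\in\mathbb R^d$ be observed through (2) with fixed $\Delta>0$. The dimension and the law of $X$ may depend on $L$ in any way. Suppose that $\mathbb E|X|^2=1$, that $(|X|^2-1)\log^2L\to0$ in probability, and that for some fixed $\delta\in(0,1]$,*

$$Q\Big(\frac{(1+2\delta)L}{1+\Delta}\Big)=o(\log^{-2}L).$$

*Then ${\rm MMSE}_{\le D}\to1$ for $D\le L/\log^6L$.*

## II. Algorithm

### A. Back-projection

Put $\sigma^2=|X|^2+\Delta$ and $w=X/\sigma$, viewing matrices as vectors. Given $(X,y)$, the $A_l$ are independent with laws $\mathcal N(y_lX/\sigma^2,I-ww^\top)$. Rotate the list $(A_l)$ by an orthogonal $L\times L$ matrix that depends only on $y$ and has first row $y/|y|$. We obtain conditionally independent vectors

$$B\sim\mathcal N\Big(\frac{|y|}{\sigma^2}X,\ I-ww^\top\Big),\qquad G_1,\dots,G_{L-1}\sim\mathcal N(0,I-ww^\top).\tag{6}$$

The first is nearly a denoising observation. The others are noisy versions of the homogeneous equations $\langle G_l,X\rangle=0$. The algorithm uses only $B$.

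We need the following bounds, proved in Appendix A.

**Lemma 1.** *(i) Let $\bar X$ be obtained from (1) by applying a function $\phi$ to all entries of $U$ and $V$, with $\phi(u)$ centered and sub-Gaussian. Then $|X|^2$, $|\bar X|^2$ and $\langle X,\bar X\rangle$ have variance $O(1/M)$, and $\mathbb E\langle X,\bar X\rangle=(\mathbb E\,u\phi(u))^2$.*

*(ii) For the signal (1) and any fixed $\lambda$, ${\rm Var}\log\mathcal Z_{\lambda RM}(Y_{\lambda RM})\le CR^2M\log M$.*

In this section, let $\Gamma=\lambda RM$. The noise in $B$ can be written as $(I-ww^\top)^{1/2}W$, with $W$ standard Gaussian and independent of $(U,V,y)$. It differs from $W$ by a multiple of $X$ whose norm is bounded in probability. Since $|X|\to1$ and $|y|^2/L\to1+\Delta$ in probability,

$$B=S+W,\qquad S=(1+o_{\mathbb P}(1))\sqrt\Gamma\,X.\tag{7}$$

### B. Descent on the rank-one free entropy

Assume $\lambda>\lambda_\star$. Write $F=F(\lambda)>0$ and $\varepsilon=F/(20\lambda)$.

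Choose a function $\phi$ with finite range such that $\phi(u)$ is centered, has variance one, and is close to $u$ in $L^2$. Bars denote quantities built from $\phi(u)$. The function $\psi$ is a relative entropy, and so is lower semicontinuous in the prior. Together with Lemma 1(i), this lets us fix $\phi$ so that

$$\bar F(\lambda)>F/2,\qquad |X-\bar X|\le\varepsilon/2\quad\text{w.h.p.}$$

The rank-one free entropy of the quantized prior is the convex function

$$\Phi(Y)=\log\mathbb E_{\bar x}\,e^{\sqrt{\lambda M}\langle Y,\bar x\rangle-\lambda M|\bar x|^2/2}.$$

With $\beta=\max|\phi|$, we have $|\nabla\Phi|^2\le\lambda\beta^4M$. The gradient is computed by summing $e^{O(M)}$ terms.

> **Algorithm 1**
>
> **Initialization:** $H_0=0$ and $\tau=F/(4\lambda\beta^4)$.
>
> **Main loop:** while $|H_k|\le\varepsilon\sqrt\Gamma$ and $k\le 8\lambda R/(\tau F)$, set
> $$H_{k+1}=H_k+\tau\nabla\Phi(B-H_k).$$
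>
> **Result:** $\hat X=H/(2\sqrt\Gamma)$, where $H$ is the last iterate.

### C. Proof of Theorem 1(a)

We first show that no small subtraction removes the excess free entropy of $B$. Let $\bar Y=\sqrt\Gamma\bar X+W$. By the chain rule and the independence of the components,

$$I(\bar X;\bar Y)\le\sum_s I\big(\bar x_s;\bar Y\mid(\bar x_t)_{t\ne s}\big).$$

Each term is a rank-one mutual information. Equations (3) and (4) give $\mathbb E\log\bar{\mathcal Z}_\Gamma(\bar Y)\ge(\bar F-o(1))RM$. By Lemma 1(ii), $\log\bar{\mathcal Z}_\Gamma(\bar Y)\ge FRM/2$ w.h.p.

Let $\mathcal S$ be the set of tuples $(x'_s)$ for which $|X'|^2$ and $R^{-1}\sum_s|x'_s|^2$ are both within $M^{-1/4}$ of one. The ratio $\bar{\mathcal Z}^{\mathcal S}_\Gamma/\bar{\mathcal Z}_\Gamma$ is the posterior probability of $\mathcal S$. Its mean tends to one, so it exceeds $1/2$ w.h.p. On $\mathcal S$, for every matrix $H$,

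$$\sqrt\Gamma\langle\bar Y,X'\rangle-\frac\Gamma2|X'|^2\le2\sqrt\Gamma|H|+\frac{\Gamma}{M^{1/4}}+\sum_s\Big[\sqrt{\lambda M}\langle\bar Y-H,x_s'\rangle-\frac{\lambda M}2|x'_s|^2\Big].$$

Exponentiate and integrate over the prior. W.h.p., simultaneously for all $H$,

$$R\,\Phi(\bar Y-H)\ge(F/2-o(1))RM-2\sqrt\Gamma|H|.$$

By (7), $|B-\bar Y|\le\varepsilon\sqrt\Gamma$ w.h.p. Also $\mathbb Ee^{\Phi(W)}=1$, so $\Phi(W)\le\log M$ w.h.p. Since $4\varepsilon\Gamma=FRM/5$, we conclude that w.h.p.

$$\Phi(B-H)-\Phi(W)\ge FM/4\qquad\text{for all }|H|\le\varepsilon\sqrt\Gamma.\tag{8}$$

At each step of the loop, (8) and convexity give $\langle\nabla\Phi(B-H_k),S-H_k\rangle\ge FM/4$. By the choice of $\tau$,

$$|S-H_{k+1}|^2\le|S-H_k|^2-\tau FM/4.$$

As $|S|^2\le2\Gamma$ w.h.p., the iteration limit cannot be exceeded. The loop therefore ends with $|H|>\varepsilon\sqrt\Gamma$ and $|S-H|\le|S|$. Hence

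$$|S-H/2|^2=\tfrac12|S|^2+\tfrac12|S-H|^2-\tfrac14|H|^2\le|S|^2-\varepsilon^2\Gamma/4.$$

The output is always bounded by a constant, and $\mathbb E|X|^4=O(1)$. With (7), this gives ${\rm MSE}(\hat X)\le1-\varepsilon^2/4+o(1)$. ∎

## III. Asymptotic analysis

The homogeneous equations in (6) can carry enough information to locate the signal. We show that polynomials cannot extract it unless denoising already gives some information. We first treat these equations alone, then condition on $(y,B)$, and finally return to low-rank matrices.

### A. Homogeneous equations

Fix $\theta\in(0,1)$ and $\delta\in(0,1]$. Let $w\in\mathbb R^d$ have any law supported on $|w|^2\le\theta$. Given $w$, let $G_1,\dots,G_N$ be independent with law $\mathcal N(0,I-ww^\top)$. Set

$$\gamma=\delta N,\quad \Lambda=\frac{2N}{(1-\theta)^2},\quad b=6\sqrt{\Lambda/\gamma},\quad J=\lceil\log_2N\rceil,\quad\epsilon=\frac1{b^4J}.\tag{9}$$

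Note that $b>8$ is a constant. Introduce an auxiliary observation $\omega\sim\mathcal N(w,I/\gamma)$, and let $w'$ be a fresh sample from the posterior of $w$ given $\omega$.

**Proposition 1.** *Let $N$ be large enough in terms of $\theta$ and $\delta$, and let $1\le D\le\epsilon\gamma$. Suppose that*

$$\mathbb P\big(|\langle w,w'\rangle|>\epsilon/2\big)\le N^{-8D}.\tag{10}$$

*Then every $\mathbb R^d$-valued polynomial $f(G)$ of degree at most $D$ satisfies*

$$\big\|\langle\mathbb E[f\mid w],w\rangle\big\|\le\frac2{\sqrt J}\,\|f\|.$$

We will replace $f$ by a polynomial in $\omega$ with the same conditional mean. A direct estimate shows that this increases the norm by at most a factor $b^D$. We then show that any bound $K$ on this factor improves to $4\sqrt K$, at the price of a small change of norm. After $J$ repetitions the factor is constant.

*Proof.* **Step 1: contraction with $w$.** We claim that for $1\le j\le D$ and every polynomial $g$ of degree at most $D$ with values in $(\mathbb R^d)^{\otimes j}$,

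$$\|\langle g(\omega),w^{\otimes j}\rangle\|^2\le\epsilon^j\|g(\omega)\|^2.\tag{11}$$

Put $\pi(\omega)=\mathbb P(|\langle w,w'\rangle|>\epsilon/2\mid\omega)$. For a fixed tensor $T$, Cauchy–Schwarz gives

$$\mathbb E[\langle T,w^{\otimes j}\rangle^2\mid\omega]\le|T|^2\,\mathbb E[\langle w,w'\rangle^{2j}\mid\omega]^{1/2}\le|T|^2\big((\epsilon/2)^j+\sqrt{\pi(\omega)}\big).$$

By (10), the left side of (11) is thus at most $(\epsilon/2)^j\|g\|^2+N^{-4D}(\mathbb E|g|^4)^{1/2}$.

Write $\|g\|_w$ for the $L^2$ norm conditional on $w$. For $|h|\le2$, the Hermite expansion gives $\|h\cdot\nabla g\|_w\le2\sqrt{\gamma D}\,\|g\|_w\le2N\|g\|_w$. Taylor's formula then gives $\|g\|_{w+h}\le e(2N)^D\|g\|_w$. By Gaussian hypercontractivity,

$$(\mathbb E|g|^4)^{1/2}\le3^D\sup_{|w|\le1}\|g\|_w^2\le e^2(12N^2)^D\|g\|^2\le N^{3D}\|g\|^2.$$

For large $N$ we have $N^{-D}\le(\epsilon/2)^j$, and (11) follows. By summing over components, it also holds when $g$ has further, uncontracted indices.

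**Step 2: two families of norms.** Define the matrix of commuting differential operators $\mathcal H=\sum_{l\le N}\nabla_{G_l}\nabla_{G_l}^\top$. For a scalar or tensor-valued polynomial $f$ of degree at most $D$,

$$\varphi_f(w):=\mathbb E[f\mid w]=\exp\big(\tfrac12\langle\mathcal H,I-ww^\top\rangle\big)f\,\Big|_{G=0}.\tag{12}$$

The right side is a polynomial of degree at most $D$ on all of $\mathbb R^d$. Let $g_f$ be the polynomial, of the same degree, such that $\mathbb E[g_f(\omega)\mid w]=\varphi_f(w)$ identically. Its Hermite expansion about $w$ gives

$$\mathcal V(f)^2:=\|g_f(\omega)\|^2=\sum_{j\ge0}\frac{\|\nabla^j\varphi_f(w)\|^2}{j!\,\gamma^j}.\tag{13}$$

By Jensen's inequality and (11), contracting any $j\le D$ indices of $\varphi_f(w)$ with $w$ leaves a tensor of norm

$$\|\varphi_f(w)\cdot w^{\otimes j}\|\le\epsilon^{j/2}\,\mathcal V(f).\tag{14}$$

Next, for each $w$, decompose $f=\sum_mf_m$ into Hermite components of degree $m$ for the conditional law of $G$. For $0\le r\le1$, define

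$$\|f\|_{(r)}^2=\sum_me^{-rm}\|f_m\|^2.$$

The operator $\mathcal H$ lowers the Hermite degree by exactly two. Appendix B proves the dimension-free bound

$$\|\mathcal Hf_m\|^2\le\Lambda m\,\|f_m\|^2\qquad(m\le N).\tag{15}$$

We iterate (15) in two ways. First, $\varphi_{\mathcal H^kf}=\mathcal H^kf_{2k}$ and $2k(2k-2)\cdots2=2^kk!$, so

$$\|\varphi_{\mathcal H^kf}\|^2\le(2e^2\Lambda)^k\,k!\,\|f\|_{(r)}^2\qquad(0\le r\le1).\tag{16}$$

Second, $m^k\le k!\,J^ke^{m/J}$, so

$$\|\mathcal H^kf\|_{(r)}^2\le(e^2\Lambda J)^k\,k!\,\|f\|_{(r-1/J)}^2\qquad(1/J\le r\le1).\tag{17}$$

**Step 3: a recursion.** Equation (12) gives the exact expansion

$$\varphi_f(w+h)=\sum_{k\le D/2}\frac{(-1)^k}{k!}\Big\langle\varphi_{\mathcal H^kf}(w),\big((w+h/2)\otimes h\big)^{\otimes k}\Big\rangle.\tag{18}$$

Formula (13) defines a Hilbert norm on random polynomials in $h$, through their derivatives at $h=0$. In this norm, $\langle T(w),h^{\otimes j}\rangle$ has size at most $\sqrt{j!/\gamma^j}\,\|T\|$.

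Expand the $k$-th term of (18). It has $\binom ki$ pieces in which $h/2$ is chosen $i$ times. Each has degree $k+i$ in $h$, and has $k-i$ indices contracted with $w$. Moreover $(k+i)!\le k!\,D^i\le k!\,(\epsilon\gamma)^i$. The contractions can be bounded either by $|w|\le1$ or by (14). Summing over $i$ by the binomial theorem, we get

$$\mathcal V(f)\le\sum_{k\le D/2}\frac{(3/2)^k}{\sqrt{k!\,\gamma^k}}\min\Big\{\|\varphi_{\mathcal H^kf}\|,\ \epsilon^{k/2}\,\mathcal V(\mathcal H^kf)\Big\}.\tag{19}$$

**Step 4: iteration.** Let $K(r)$ be the smallest constant such that $\mathcal V(f)\le K(r)\|f\|_{(r)}$ for all scalar polynomials of degree at most $D$. The same constant works for tensor-valued polynomials. The first option in (19), with (16), shows that

$$K(r)\le\sum_{k\le D/2}b^k\le b^N\qquad(0\le r\le1).$$

For the second option, use (17) and $\epsilon J=b^{-4}$. The $k$-th term is then at most $K(r)\,b^{-k}\|f\|_{(r-1/J)}$. Combining the two options,

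$$K(r-1/J)\le\sum_{k\ge0}\min\{b^k,K(r)b^{-k}\}\le4\sqrt{K(r)}.$$

For the last inequality, split the sum where $b^k$ passes $\sqrt{K(r)}$. Each geometric series is at most $2\sqrt{K(r)}$.

Thus $K/16$ is replaced by at most its square root at each step. Going from $r=1$ to $r=0$ gives $K(0)\le16\,(b^N)^{2^{-J}}\le16b$. Finally, (14) yields

$$\|\langle\varphi_f(w),w\rangle\|\le16b\sqrt\epsilon\,\|f\|\le\frac2{\sqrt J}\|f\|.\qquad∎$$

### B. From denoising to sensing

Condition (10) asks for an exponentially small probability. We obtain it by testing an estimator on a fresh observation, a device also used in [18].

**Lemma 2.** *Consider the denoising problem with $\gamma_1<\Gamma$, and let $t>0$ and $a=(\Gamma-\gamma_1)t^2/4$. Let $\hat x$ be a possibly randomized function of $Y_{\gamma_1}$ with $|\hat x|\le1$. For every measurable set $\mathcal S$,*

$$\mathbb P\big(X\in\mathcal S,\ |\langle\hat x,X\rangle|>t\big)\le4e^{-a}+2\,\mathbb P\big(X\in\mathcal S,\ \log\mathcal Z^{\mathcal S}_\Gamma(Y_\Gamma)>a\big).$$

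*Proof.* Take $Y'=\sqrt{\Gamma-\gamma_1}\,X+W'$ with fresh noise, and let $\mathcal T$ be the event $|\langle\hat x,Y'\rangle|>t\sqrt{\Gamma-\gamma_1}$. By symmetry of $W'$, the left side is at most $2\mathbb P(X\in\mathcal S,\mathcal T)$.

When both observations are pure noise, $\mathcal T$ has probability at most $2e^{-2a}$. Relative to pure noise, their law restricted to $X\in\mathcal S$ has density $\mathcal Z_\Gamma^{\mathcal S}(Y_\Gamma)$, where $\sqrt\Gamma\,Y_\Gamma=\sqrt{\gamma_1}\,Y_{\gamma_1}+\sqrt{\Gamma-\gamma_1}\,Y'$. Split according to whether this density exceeds $e^a$. ∎

*Proof of Theorem 2.* It suffices to take $D=\lfloor L/\log^6L\rfloor$. Use (9) with $N=L-1$ and $\theta=2/(2+\Delta)$, so that $D\le\epsilon\gamma$ for large $L$. Put

$$\sigma_0^2=1+\Delta,\quad\gamma_1=\frac{L+\gamma}{\sigma_0^2},\quad\Gamma=\frac{(1+2\delta)L}{\sigma_0^2},\quad t=\frac\epsilon4.$$

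Then $a=(\Gamma-\gamma_1)t^2/4$ is of order $L/\log^2L$.

**Step 1: a typical event.** Choose $\kappa=o(\log^{-2}L)$, with $\kappa\ge L^{-1/4}$, such that $\big||X|^2-1\big|\le\kappa$ w.h.p. Let $\ell(x)=\mathbb E\log_+\mathcal Z_\Gamma(\sqrt\Gamma x+W)$. Since $z\log(1/z)\le1$, the negative part of $\log\mathcal Z_\Gamma(Y_\Gamma)$ has mean at most one. By (3), $\mathbb E\ell(X)\le1+\Gamma Q(\Gamma)/2=o(a)$. Define

$$\mathcal S=\big\{x:\big||x|^2-1\big|\le\kappa,\ \ell(x)\le a/2\big\},\qquad \mathcal G=\Big\{X\in\mathcal S,\ \Big|\frac{|y|^2}{L\sigma^2}-1\Big|\le\kappa\Big\}.$$

Then $\mathbb P(\mathcal G)\to1$. On $\mathcal G$ we have $|w|^2\le\theta$ and $\sigma\ge1/2$.

The function $\log\mathcal Z_\Gamma^{\mathcal S}$ is $\sqrt{2\Gamma}$-Lipschitz. Given $X=x\in\mathcal S$, its mean is at most $a/2$. By Gaussian concentration and Lemma 2, every $\hat x$ as in that lemma satisfies

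$$\mathbb P\big(X\in\mathcal S,\ |\langle\hat x,X\rangle|>t\big)\le4e^{-a}+2e^{-a^2/(16\Gamma)}\le e^{-cL/\log^4L}.\tag{20}$$

**Step 2: comparison with exact denoising.** Add the auxiliary observation $\omega\sim\mathcal N(w,I/\gamma)$, with independent noise. Given $X$, compare $(y,B,\omega)$ with an ideal triple whose members are independent, with laws

$$\mathcal N(0,\sigma_0^2I),\qquad\mathcal N(\sqrt L\,X/\sigma_0,I),\qquad\mathcal N(X/\sigma_0,I/\gamma).$$

The ideal triple can be generated from $Y_{\gamma_1}$ and independent randomness, so (20) applies to it.

For $X\in\mathcal S$, the density of the real law restricted to $\mathcal G$, relative to the ideal law, has second moment at most $Ce^{C\kappa^2L}$. Indeed:

- The vector $y$ contributes $(1-(\sigma^2/\sigma_0^2-1)^2)^{-L/2}$.
- The conditional density of $B$ in (6) is at most $(1-\theta)^{-1/2}$ times the Gaussian density with the same mean and identity covariance. On $\mathcal G$, this mean is within $C\kappa\sqrt L$ of the ideal one.
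- The means of $\sqrt\gamma\,\omega$ differ by at most $C\kappa\sqrt L$.

Here we used that a shift $h$ of a standard Gaussian contributes $e^{|h|^2}$. Since $\kappa^2L=o(L/\log^4L)$, Cauchy–Schwarz and (20) give, in the real model,

$$\mathbb P\big(|\langle\hat x,X\rangle|>t\ \big|\ \mathcal G\big)\le e^{-cL/\log^4L}\tag{21}$$

for every randomized function $\hat x$ of $(y,B,\omega)$ with $|\hat x|\le1$.

**Step 3: conditioning.** Condition on $\mathcal G$ and $(y,B)$, and take the resulting law of $w$ as the prior in Proposition 1. The event $\mathcal G$ depends only on $(X,y)$. By (6), the $G_l$ therefore have the required conditional law. An estimator $f$ of degree at most $D$ becomes a polynomial of degree at most $D$ in $G$.

The posterior sample $w'$ is a randomized function of $(y,B,\omega)$, and $|\langle w,w'\rangle|>\epsilon/2$ implies $|\langle X,w'\rangle|>t$. Also $N^{8D}=e^{O(L/\log^5L)}$. By (21) and Markov's inequality, (10) holds outside a set of $(y,B)$ of vanishing probability. This set does not depend on $f$.

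Let $\mathcal G'$ be $\mathcal G$ with this set removed. On it, $X=\sigma w$, where $\sigma=\sqrt{\Delta/(1-|w|^2)}$ is a bounded function of $w$. Proposition 1 and Cauchy–Schwarz give, for square-integrable $f$,

$$\mathbb E\langle f,X\rangle\le\Big(\frac C{\sqrt J}+\|X\mathbf 1_{(\mathcal G')^c}\|\Big)\|f\|=o(1)\,\|f\|.$$

The last step uses that $|X|^2\to1$ in $L^1$, which follows from the hypotheses by Scheffé's lemma. Therefore ${\rm MSE}(f)\ge1-o(1)\|f\|+\|f\|^2\ge1-o(1)$, uniformly in $f$. ∎

### C. Reduction to rank one

Theorem 2 requires a rate of convergence, which (4) does not provide. We obtain one by treating small overlaps with a second-moment argument, in the spirit of [19].

**Lemma 3.** *For the rank-one signal $x=uv^\top/M$ and any $\lambda<\lambda_\star$, we have $Q(\lambda M)\le C\log M/M$.*

*Proof.* Fix $\lambda<\lambda'<\lambda_\star\le1$. Let $x'$ be a posterior sample and $q=\langle x,x'\rangle$, so that $Q(\lambda M)=\mathbb Eq$.

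Suppose first that $x$ and $x'$ are instead independent samples from the prior. Then $q>t$ implies $|\langle u,u'\rangle+\langle v,v'\rangle|>2M\sqrt t$. This is a sum of $2M$ independent centered subexponential variables of variance one. Since $\lambda'<1$, Chernoff's bound gives a constant $t_0>0$ such that

$$\mathbb P_{\rm ind}(q>t)\le2e^{-\lambda'Mt}\qquad(0<t\le t_0).$$

Let $\mathcal E=\{C_1\log M/M<q\le t_0\}$, and let $\pi(Y)$ be its probability under two independent posterior samples. Since $\pi^2\le\pi$,

$$\mathbb P(\mathcal E)^2=\big(\mathbb E_0[\mathcal Z_{\lambda M}\,\pi]\big)^2\le\mathbb E_0[\mathcal Z_{\lambda M}^2\,\pi]=\mathbb E_{\rm ind}[\mathbf 1_{\mathcal E}\,e^{\lambda Mq}]\le\sum_{k\ge\lfloor C_1\log M\rfloor}2e^{\lambda(k+1)-\lambda'k}.$$

For $C_1=2/(\lambda'-\lambda)$, this gives $\mathbb P(\mathcal E)=O(1/M)$.

For larger overlaps, apply Lemma 2 with $\gamma_1=\lambda M$, $\Gamma=\lambda'M$, $t=t_0/2$, $\hat x=\frac12x'\mathbf 1_{|x'|\le2}$, and $\mathcal S$ the whole space. Here $a$ is proportional to $M$. The variable $\log\mathcal Z_{\lambda'M}$ has mean $o(M)$ by (4), and variance $O(M\log M)$ by Lemma 1(ii). Chebyshev's inequality gives $\mathbb P(q>t_0,\ |x'|\le2)=O(\log M/M)$.

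The event $\max(|x|,|x'|)>2$ has exponentially small probability and contributes an exponentially small amount to $\mathbb Eq$. Outside it, $q\le4$. Adding the contributions proves the lemma. ∎

*Proof of Theorem 1(b).* Choose $\lambda'\in(\lambda,\lambda_\star)$ and $\delta>0$ such that $(1+2\delta)L/(1+\Delta)\le\lambda'RM$ for large $M$. The denoising observation at this strength is $Y=\sqrt{\lambda'M}\sum_sx_s+W$. Revealing all components but one leaves a rank-one problem. By the triangle inequality, Jensen's inequality and Lemma 3,

$$\big\|\mathbb E[X\mid Y]\big\|\le\frac1{\sqrt R}\sum_s\big\|\mathbb E[x_s\mid Y,(x_t)_{t\ne s}]\big\|\le C\sqrt{\frac{R\log M}M}.$$

Thus $Q(\lambda'RM)=O(\log^{-3}M)=o(\log^{-2}L)$. Lemma 1(i) gives the concentration of $|X|^2$, and Theorem 2 applies. ∎

## IV. Case study

We now take the Gauss-Bernoulli prior of [1], normalized as

$$p=(1-\rho)\delta_0+\rho\,\mathcal N(0,1/\rho).$$

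The next proposition is proved in Appendix C. Parts (ii) and (iii) adapt standard arguments, namely covering [20] and projection on a convex hull of sparse rank-one matrices [21]. We include them to place the threshold in the phase diagram.

**Proposition 2.** *Let $1\le R\le M$.*

*(i) As $\rho\to0$, with $g$ a standard Gaussian,*

$$\frac{\lambda_\star}{\rho\log(1/\rho)}\longrightarrow c_\star=\min_{t>0}\frac{t^2}{\mathbb E(tg^2-1)_+}\approx1.89.$$

*(ii) If $\alpha>\rho$ and $\Delta>0$ is small enough, the Bayes-optimal error is at most $C_{\rho,\alpha}\Delta^{1-\rho/\alpha}+o(1)$.*

*(iii) An estimator computed in $e^{O(M)}$ operations has error at most $C\sqrt{\rho\log(e/\rho)/\lambda}+o(1)$, with $C$ universal.*

For small $\rho$ and $\Delta$, we thus have $\rho<\alpha_\star<1/2$. When $\log^7M\le R\le M/\log^4M$, the interval $\rho<\alpha<1/2$ of the hard phase contains two different regions.

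1. **For $\rho<\alpha<\lambda_\star/2$,** the Bayes-optimal error tends to zero with the noise. Yet at every fixed $\Delta>0$, estimators of degree $L/\log^6L\gg M$ do no better than the zero estimator.
2. **For $\alpha_\star<\alpha<1/2$,** state evolution still predicts that P-BiG-AMP learns nothing. Algorithm 1 does better than the zero estimator, at a cost whose exponent does not depend on the rank. By (iii), the error can be made small at such a cost once $\alpha$ is a large constant multiple of $\alpha_\star$.

## V. Conclusion

For square matrices with i.i.d. sub-Gaussian factors, positive Gaussian noise and $R\le M/\log^4M$, we have found the exact measurement rate at which estimators of degree up to $L/\log^6L$ begin to recover the signal. It is set by the information-theoretic threshold of rank-one factorization, and it is attained in time $e^{O(M)}$. Unlike the barrier of [1], it tends to zero as Gauss-Bernoulli factors become sparse.

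The lower bound is unconditional for the stated class of estimators, but is only evidence about general running times. The sharp threshold concerns the onset of recovery, and we have not determined the best error above it. We also do not prove that polynomial-time algorithms fail between $\alpha_\star$ and $1/2$, which remains the prediction of [1]. Finally, the lower bound leaves $\Delta=0$ open, because the constant in (15) diverges there.

## Appendix A: Details for the fluctuation bounds

We prove Lemma 1. For (i), write

$$\langle X,\bar X\rangle=\frac1R\sum_{s,t}\frac{\langle u_s,\bar u_t\rangle}M\,\frac{\langle v_s,\bar v_t\rangle}M.$$

The diagonal summands are independent, with mean $(\mathbb E\,u\phi(u))^2$ and variance $O(1/M)$. The other summands are centered, have variance $O(M^{-2})$, and are uncorrelated unless they involve the same unordered pair. The total variance is $O(1/(RM)+M^{-2})$. The two squared norms are treated in the same way.

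For (ii), let $\Gamma=\lambda RM$ and $\mu=\mathbb E[X\mid Y_\Gamma]$. The gradients of $\log\mathcal Z_\Gamma(Y_\Gamma)$ with respect to $W$ and $U$ are $\sqrt\Gamma\mu$ and $\lambda\sqrt R\,\mu V$. The function is convex in each entry of $U$ and of $V$. For a convex $h$ and independent $u,u'\sim p$,

$${\rm Var}\,h(u)=\mathbb E(h(u)-h(u'))_+^2\le\mathbb E[h'(u)^2(1+u^2)].$$

Tensorization of the variance and the Gaussian Poincaré inequality give

$${\rm Var}\log\mathcal Z_\Gamma\le\Gamma+2\lambda^2R\,\mathbb E\big[|\mu|^2|V|^2(1+\max_{i,s}U_{is}^2)\big]\le CR^2M\log M.$$

The last step uses Cauchy–Schwarz, $\mathbb E|\mu|^4\le\mathbb E|X|^4\le C$, and the sub-Gaussian tails. ∎

## Appendix B: Details for the operator bound

We prove (15), conditionally on $w$. Suppose first that the $G_l$ are standard Gaussian. Let $\partial_{li}$ be the derivative in the $i$-th coordinate of $G_l$, and $\partial_{li}^*$ its adjoint in Gaussian $L^2$. Then $[\partial_{li},\partial_{kj}^*]=\delta_{lk}\delta_{ij}$. Put $T_{lk}=\sum_i\partial^*_{li}\partial_{ki}$, so that $T_{lk}^*=T_{kl}$. On Hermite degree $m$, the commutation relation gives

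$$\sum_{l,k}T_{lk}^2=\sum_{i,j}\mathcal H_{ij}^*\mathcal H_{ij}+m,\qquad\sum_{l,k}T_{lk}T_{kl}=\sum_{l,k,i,j}\partial_{li}^*\partial_{kj}^*\partial_{ki}\partial_{lj}+Nm.$$

Applying Cauchy–Schwarz twice, for $m\le N$,

$$\|\mathcal Hf_m\|^2\le\sum_{l,k}\mathbb E\langle T_{kl}f_m,T_{lk}f_m\rangle\le\sum_{l,k}\|T_{kl}f_m\|^2\le\|\nabla^2f_m\|^2+Nm\|f_m\|^2\le2Nm\|f_m\|^2,$$

because the full Hessian satisfies $\|\nabla^2f_m\|^2=m(m-1)\|f_m\|^2$.

For covariance $\Sigma=I-ww^\top$, write $G_l=\Sigma^{1/2}z_l$. Then $\mathcal H=\Sigma^{-1/2}\mathcal H_z\Sigma^{-1/2}$. This multiplies the bound by at most $(1-\theta)^{-2}$. ∎

## Appendix C: Details for the case study

**Proof of Proposition 2(i).** Let $\rho\le1/2$, $n=\log(1/\rho)$ and $\chi_\rho(t)=\psi(2t\rho n)/(\rho n)$. Then $\lambda_\star/(\rho n)=\inf_tt^2/\chi_\rho(t)$.

Put $v=2tn$. Let $\mathbb E_0$ and $\mathbb E_1$ denote expectations under $\mathcal N(0,1)$ and $\mathcal N(0,1+v)$, and let $r$ be the density of the second law relative to the first. Then

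$$\psi(\rho v)=(1-\rho)\,\mathbb E_0\log(1-\rho+\rho r)+\rho\,\mathbb E_1\log(1-\rho+\rho r).$$

The first expectation lies in $[\log(1-\rho),0]$. In the second, the logarithm equals $(\log r-n)_++O(1)$, and $\log r$ has the law of $tng^2-\frac12\log(1+v)$. Hence $\chi_\rho(t)\to\mathbb E(tg^2-1)_+$, uniformly on compact sets.

It remains to exclude large and small $t$. As $\psi(\gamma)\le\gamma/2$, we have $t^2/\chi_\rho(t)\ge t$, which excludes large $t$. For small $t$, write $\psi(\rho v)=\mathbb E_0\,h(\rho(r-1))$ with $h(z)=(1+z)\log(1+z)-z$. We have $h(z)\le z^2$ and $h(z)\le z\log(1+z)$.

If $v\le1/2$, then $\psi(\rho v)\le\rho^2((1-v^2)^{-1/2}-1)\le\rho^2v^2$, so $\chi_\rho(t)/t^2\le4\rho n$. If $v>1/2$, splitting at $r=\rho^{-1/2}$ gives

$$\psi(\rho v)\le2\rho^{3/2}+\rho n\,\mathbb E[tg^2\mathbf 1_{tg^2>1/2}]\le2\rho^{3/2}+60\rho nt^3.$$

Since now $t>1/(4n)$, we get $\chi_\rho(t)/t^2\le32n\sqrt\rho+60t$. This excludes small $t$. ∎

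**Proof of Proposition 2(ii).** Round the entries of the factors to the nearest multiple of $\eta=\sqrt\Delta$. A rounded entry is centered and has entropy at most $\rho\log(1/\eta)+C$. By the law of large numbers, the resulting matrix $\bar X$ lies w.h.p. in a fixed set of size $(C\eta^{-\rho})^{2RM}$. By Lemma 1(i), $|X-\bar X|\le C\eta$ w.h.p.

Output any member $X'$ of this set with $|X'|\le2$ and $\sum_l(y_l-\langle A_l,X'\rangle)^2\le C\eta^2L$, or zero if there is none. For a suitable $C$ and small $\eta$, the matrix $\bar X$ qualifies w.h.p. A fixed candidate at distance more than $t$ from $X$ qualifies with probability at most $(C\eta/t)^L$, by the Gaussian small-ball bound. A union bound excludes all such candidates when $t$ is a large constant times $\eta^{1-\rho/\alpha}$. ∎

**Proof of Proposition 2(iii).** Let $\mathcal D$ be the set of matrices $ab^\top$, where $a,b$ are unit vectors with at most $k=\min(M,\lceil2\rho M\rceil)$ nonzero entries. W.h.p. every $x_s$ lies in $2\,{\rm conv}\,\mathcal D$, so $X\in\mathcal C=2\sqrt R\,{\rm conv}\,\mathcal D$.

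Let $\Gamma=\lambda RM$, and let $\hat X$ be the projection of $B/\sqrt\Gamma$ on $\mathcal C$. By (7), it is within $o_{\mathbb P}(1)$ of the projection $\tilde X$ of $X+W/\sqrt\Gamma$. The latter satisfies, w.h.p.,

$$|\tilde X-X|^2\le\frac{\langle W,\tilde X-X\rangle}{\sqrt\Gamma}\le\frac{4\max_{x\in\mathcal D}\langle W,x\rangle}{\sqrt{\lambda M}}\le C\sqrt{\frac{\rho\log(e/\rho)}\lambda}.$$

The last step is a union bound on the operator norms of the $k\times k$ submatrices of $W$.

The Frank–Wolfe method computes $\hat X$ to accuracy $o(1)$ in polynomially many steps, each of which enumerates these $e^{O(M)}$ submatrices. A final projection on the ball of radius two turns the bound into one in expectation. ∎
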